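\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\ii}{\mathrm{i}}

\title{Optimal Truncation Margins for Conformal Prediction in Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural surrogates for PDEs predict whole functions, but they are calibrated on finitely many measurements of each. Patel and Tewari showed that a conformal ball calibrated on frequencies up to $N$ covers the untruncated solution once a margin $BN^{-2\tau}$ is added to its squared radius. Here $B$ is a known bound on a squared Sobolev norm with $\tau$ additional derivatives. We show that randomizing the measurements, while keeping their number of order $N^d$ on the $d$-dimensional torus, reduces this margin and can remove the need for $B$. With $n$ calibration functions, randomly chosen Fourier coefficients give a margin of order $BN^{-2\tau}/\log n$ over an oracle quantile. Gaussian measurements give order $BN^{-2\tau-d/2}/\sqrt{\log n}$, by a rule that does not use $B$ and has finite-sample coverage under every distribution. For $\log n\le N^d$, we prove that both rates are minimax optimal for their type of measurement, even against adaptive rules. The original rate is optimal for fixed measurements, so randomization is necessary. The improvements carry over to robust predict-then-optimize.
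\end{abstract}

\section{Introduction}\label{sec:intro}
A design optimized against a learned PDE surrogate is only as reliable as the surrogate. One safeguard is to optimize against every solution in an uncertainty set, and conformal prediction supplies such sets without a model for the error \cite{vovk,prt}. The size of the set determines how much performance is given up for this protection.

When the output is a function, the calibration errors themselves are not fully observed. A guarantee for the observed coordinates then says nothing about the remaining ones. Patel and Tewari \cite{pt} bridged this gap with a smoothness bound. They calibrate on the frequencies up to $N$ and add $BN^{-2\tau}$, which bounds the energy that the higher frequencies could carry.

This correction has two costs. First, a numerical value of $B$ is required, although regularity theory often gives only the existence of a constant and the governing equation may be unknown. Second, the correction pays for the worst possible tail however small the actual tails are, and it does not shrink as calibration data accumulate.

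We address both costs by observing that calibration does not require the tail of any individual function. It requires one quantile of the error across the population, and random measurements carry information about that quantile. Our contributions are the following.
\begin{itemize}
\item A generalization of the coverage theorem of \cite{pt} to $m$ additional Gaussian measurements per function (Theorem~\ref{thm:probe}). The case $m=0$ is their theorem. For $m\ge1$, the bound $B$ is optional, and the expected correction is smaller by a factor of at least $\sqrt{2m}$.
\item Two rules whose margins also decrease with the number $n$ of calibration functions. With $O(N^d)$ measurements per function, the margin is $O(BN^{-2\tau-d/2}/\sqrt{\log n})$ for Gaussian measurements, without knowledge of $B$ (Theorem~\ref{thm:gauss}). It is $O(BN^{-2\tau}/\log n)$ when only Fourier coefficients can be read (Theorem~\ref{thm:mode}).
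\item Matching lower bounds for fixed measurements, adaptively chosen coefficients, and adaptively chosen linear measurements (Theorem~\ref{thm:minimax}). We also show that the first two types cannot work without an assumption such as the bound $B$ (Theorem~\ref{thm:free}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Conformal Prediction}
Fix $\alpha\in(0,1)$ and a calibration size $n$. Put $k:=\lceil(n+1)(1-\alpha)\rceil$ and assume $k\le n$. For real scores $Z_1,\dots,Z_n$, write $Z_{(k)}$ for the $k$-th smallest. Split conformal prediction rests on the following fact \cite{vovk}: if $Z_1,\dots,Z_n,Z'$ are exchangeable, then
\begin{equation}\label{eq:cp}
\PP(Z'\le Z_{(k)})\ge \frac{k}{n+1}\ge1-\alpha .
\end{equation}
The first inequality is an equality when ties have probability zero. We write $Q_p(Z):=\inf\{q:\PP(Z\le q)\ge p\}$ for population quantiles.

\subsection{Predict-Then-Optimize}
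A decision $w\in\mathcal W$ has cost $J[w,u]$, where $u$ is unknown and an input $a$ is observed. The robust decision minimizes the worst cost over a prediction set $\mathcal C(a)$. Following \cite{prt,pt}, we measure its conservatism by
\begin{equation}\label{eq:gap}
\Delta(a,u):=\inf_{w\in\mathcal W}\sup_{v\in\mathcal C(a)}J[w,v]-\inf_{w\in\mathcal W}J[w,u].
\end{equation}

\subsection{Sobolev Spaces}
We work with real functions on $\mathbb T^d$ and the real orthonormal Fourier basis $\varphi_j(x):=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, $j\in\mathbb Z^d$. The space $\mathcal H^s$ has squared norm $\|u\|_s^2:=\sum_j(1+|j|_2^2)^s\langle u,\varphi_j\rangle^2$. For an integer $N\ge1$, the projection $\Pi_N$ keeps the $(2N+1)^d$ modes with $|j|_\infty\le N$.

\subsection{Neural Operators and the Truncation Margin}
A spectral neural operator \cite{sno} predicts finitely many coefficients of the output. We treat it as a fixed measurable map $\G$ from an input space $\mathcal A$ into the range of $\Pi_N$. Throughout, the calibration pairs $(A_i,U_i)_{i\le n}$, the test pair $(A',U')$, and a generic pair $(A,U)$ are i.i.d.\ with law $\mathcal P$ on $\mathcal A\times\mathcal H^s$. The following assumption is in force only where we say so.

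\begin{assumption}[Output Bound]\label{ass:B}
$\|U\|_s^2\le B(A)$ almost surely, for a measurable $B:\mathcal A\to[0,\infty)$.
\end{assumption}

Let $\qh_N$ be the $k$-th smallest of the scores $\|\G(A_i)-\Pi_NU_i\|_{s-\tau}^2$. The main theorem of \cite{pt} states that, under Assumption~\ref{ass:B} and for $\tau\in\{1,\dots,s\}$,
\begin{equation}\label{eq:pt}
\PP\big(\|\G(A')-U'\|_{s-\tau}^2\le\qh_N+B(A')N^{-2\tau}\big)\ge1-\alpha .
\end{equation}

\section{Method}\label{sec:method}
Section~\ref{sec:probe} strengthens \eqref{eq:pt} using exchangeability alone. Section~\ref{sec:signed} improves the rates by pooling information across calibration functions, and Section~\ref{sec:lower} shows that the resulting rates are optimal. Sections~\ref{sec:pde} and~\ref{sec:pto} give the consequences for PDEs and for decisions.

\subsection{Notation}
Fix real numbers $s$ and $\tau\ge0$, and abbreviate $\|\cdot\|:=\|\cdot\|_{s-\tau}$. Let $u[j]$ be the coordinates of $u$ in the orthonormal basis $e_j:=\varphi_j/\|\varphi_j\|$. Then $\|u\|^2=\sum_ju[j]^2$ and $\|u\|_s^2=\sum_j(1+|j|_2^2)^\tau u[j]^2$. The full score splits into an observed head and an unobserved tail:
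\[
S:=\|\G(A)-U\|^2=H+T,\qquad H:=\|\G(A)-\Pi_NU\|^2,\qquad T:=\sum_{|j|_\infty>N}U[j]^2 .
\]
Subscripts and primes denote the same quantities for the calibration and test pairs. Under Assumption~\ref{ass:B}, with $\lambda:=(1+(N+1)^2)^{-\tau}$,
\begin{equation}\label{eq:tail}
T\le\lambda\big(B(A)-\|\Pi_NU\|_s^2\big)\le B(A)N^{-2\tau}.
\end{equation}

A threshold $\qh$ is \emph{valid} if $\PP(S'\le\qh)\ge1-\alpha$. Its \emph{margin} is the amount by which it exceeds an oracle threshold based on the full scores. The oracle is either the order statistic $S_{(k)}$ or the quantile $Q_{1-\alpha+\delta}(S)$, where a fixed $\delta>0$ absorbs sampling error. For constant $B$, the threshold in \eqref{eq:pt} has margin $BN^{-2\tau}$ over $S_{(k)}$ whenever $T=0$.

\subsection{Spectral Operator Calibration}\label{sec:probe}
We first record how far \eqref{eq:pt} can be tightened with the same data. Part of the budget $B(A)$ is already spent on the observed modes, and the score can account for this.

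\begin{proposition}\label{prop:fixed}
Let Assumption~\ref{ass:B} hold and put $R:=H-\lambda\|\Pi_NU\|_s^2$. The threshold $R_{(k)}+\lambda B(A')$ is valid and never exceeds the one in \eqref{eq:pt}. If $R$ has no atoms, then its coverage is exactly $k/(n+1)$ under some law that satisfies Assumption~\ref{ass:B} and gives $(A,\Pi_NU)$ the same distribution as $\mathcal P$ does.
\end{proposition}

A better rate needs information about the tail. A \emph{Gaussian probe} of $U$ is the scalar $\sum_{|j|_\infty>N}g_jU[j]$, where the $g_j$ are fresh independent standard normal variables. The series converges almost surely and, given $(A,U)$, has law $\mathcal N(0,T)$. If $\tau>d/2$, as in the experiments of \cite{pt}, a probe is almost surely a bounded linear functional on $\mathcal H^s$, just as a Fourier coefficient is.

Let $Y$ be the mean square of $m$ independent probes. Then
\begin{equation}\label{eq:pivot}
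Y=WT,\qquad W\sim\chi^2_m/m\ \text{ independent of }(A,U).
\end{equation}
For $m=0$ we set $Y=W=0$. The law of $W$ does not depend on the shape of the tail. We can therefore simulate a copy $W'$ for the test function without measuring that function.

\begin{theorem}\label{thm:probe}
Let $m\ge0$ and $\tau\ge0$. Let $B$ satisfy Assumption~\ref{ass:B}, or take $B\equiv\infty$. Let $\widetilde q$ be the $k$-th smallest of the $H_i+Y_i$, let $W'$ be an independent copy of $W$, and set
\[
\qh:=\widetilde q+(1-W')_+\min\big\{B(A')N^{-2\tau},\ \widetilde q/W'\big\},
\]
where $\widetilde q/0:=\infty$. Then $\PP(\|\G(A')-U'\|_{s-\tau}^2\le\qh)\ge1-\alpha$.

If $m\ge1$, then $\EE(1-W')_+\le(2m)^{-1/2}$. Moreover, let $\beta\in(0,1)$, $x:=\log((n+1)/\beta)$, and $\eta:=2\sqrt{x/m}+2x/m$. With probability at least $1-\beta$,
\[
\qh\le S_{(k)}+2\eta N^{-2\tau}\sup_aB(a),
\qquad\text{and, if }\eta<1,\qquad
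\qh\le\frac{1+\eta}{1-\eta}\,S_{(k)} .
\]
\end{theorem}

For $m=0$ this is \eqref{eq:pt}. Taking $m=(2N+1)^d$ doubles the number of measurements and, for fixed $\beta$ and $\log n\le N^d$, reduces the margin to $O(BN^{-2\tau-d/2}\sqrt{\log n})$. Spending those measurements on a larger truncation would improve \eqref{eq:pt} only by a constant factor. The theorem also covers $\tau=0$, where the margin in \eqref{eq:pt} would not decay. Both results of this subsection are proved in Appendix~\ref{app:probe}.

\subsection{Calibration with Signed Measures}\label{sec:signed}
Theorem~\ref{thm:probe} treats each $Y_i$ as an estimate of $T_i$. The law of $S$ can be located more precisely than any single score. To do so, we replace each calibration score by a finite signed measure $\mu_i$ on $\RR$, chosen so that its expectation is a slightly blurred and shifted copy of the law of $S$. For $\delta\in(0,\alpha)$, we then use
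\begin{equation}\label{eq:signed}
\qh:=\inf\Big\{q\ge0:\ \frac1n\sum_{i=1}^n\mu_i\big((q,\infty)\big)\le\alpha-\frac\delta2\Big\}.
\end{equation}
A narrower blur requires measures of larger total variation, and a larger $n$ compensates for this.

Fix a failure probability $\beta\in(0,1)$ and define
\[
\ell:=\lceil\log(8/\delta)\rceil,\qquad r:=6\ell,\qquad
\Lambda_\vartheta:=\log\frac{\beta\delta n^{\vartheta}}{16r}\quad(0<\vartheta\le1/2).
\]
For fixed $\delta$ and $\beta$, we have $\Lambda_\vartheta\sim\vartheta\log n$. Let $K$ be the probability density proportional to $\big(\sin(x/2\ell)/(x/2\ell)\big)^{2\ell}$, and write $\widehat f(v):=\int e^{\ii vx}f(x)\,dx$.

\subsubsection{Gaussian Probes}
On the logarithmic scale, \eqref{eq:pivot} is a convolution with known noise, so a deconvolution kernel \cite{sc,fan} applies. Let $m\ge1$, $\Lambda:=\Lambda_{1/2}$, $\Omega:=\frac14\sqrt{\Lambda(m+\Lambda)}$, and $\chi(\omega):=\EE W^{\ii\omega}$. Define
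\begin{equation}\label{eq:mugauss}
\widehat f(v):=\frac{\widehat K(v)}{\chi(\Omega v)},\qquad
\mu_i:=\text{the image of }f(x)\,dx\text{ under }x\mapsto H_i+Y_ie^{(x+r)/\Omega}.
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $\tau\ge0$, $m\ge1$, and $\Lambda=\Lambda_{1/2}\ge1$. For every law $\mathcal P$, the threshold given by \eqref{eq:signed} and \eqref{eq:mugauss} is valid. With probability at least $1-\beta$,
\[
Q_{1-\alpha}(S)\le\qh\le Q_{1-\alpha+\delta}(H+e^{\varepsilon}T),
\qquad \varepsilon:=\frac{8r}{\sqrt{\Lambda(m+\Lambda)}} .
\]
On this event, $\qh\le e^\varepsilon Q_{1-\alpha+\delta}(S)$. If Assumption~\ref{ass:B} holds with constant $B$, then also
\[
\qh\le Q_{1-\alpha+\delta}(S)+(e^\varepsilon-1)BN^{-2\tau}.
\]
\end{theorem}

Only the actual tail is inflated, by a relative amount of order $((m+\log n)\log n)^{-1/2}$. Thus one probe per function already makes the margin vanish as $n\to\infty$ at fixed $N$. With $m\asymp N^d$, the margin is $O(BN^{-2\tau-d/2}/\sqrt{\log n})$. The rule does not use $B$ and depends on $s$ and $\tau$ only through $s-\tau$, so it adapts to whatever smoothness the outputs have. The lower inequality says that, on the same event, coverage also holds conditionally on the calibration data.

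\subsubsection{Random Fourier Modes}
Suppose now that, as in \cite{pt}, only Fourier coefficients can be read. For each calibration function and each $j$ with $|j|_\infty>N$, we read $U_i[j]$ independently with probability $p_j:=(N/|j|_\infty)^{2d}$. Let $\vartheta:=\min\{1/2,\tau/d\}$, $\Lambda:=\Lambda_\vartheta$, and $h_i:=2B(A_i)N^{-2\tau}/\Lambda$. Define
\begin{equation}\label{eq:mumode}
\begin{gathered}
\widehat f_i(v):=\widehat K(v)\prod_{j\text{ read}}\Big(1+\frac{e^{\ii vU_i[j]^2/h_i}-1}{p_j}\Big),\\
\mu_i:=\text{the image of }f_i(x)\,dx\text{ under }x\mapsto H_i+h_i(x+r).
\end{gathered}
\end{equation}
If $B(A_i)=0$, let $\mu_i$ be the unit mass at $H_i$. The product runs over the tail modes that were read, and it is an unbiased estimate of $e^{\ii vT_i/h_i}$.

\begin{theorem}\label{thm:mode}
Let $\tau>0$, let Assumption~\ref{ass:B} hold, and suppose $\Lambda=\Lambda_\vartheta>0$. The expected number of tail coefficients read per function is at most $(3N)^d$. The threshold given by \eqref{eq:signed} and \eqref{eq:mumode} is valid. With probability at least $1-\beta$,
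\[
Q_{1-\alpha}(S)\le\qh\le Q_{1-\alpha+\delta}\Big(S+\frac{4r}{\Lambda}\,B(A)N^{-2\tau}\Big).
\]
\end{theorem}

This gains a factor of order $\log n$ over \eqref{eq:pt}, with the same assumption and the same kind and order of measurements. Theorems~\ref{thm:gauss} and~\ref{thm:mode} are proved in Appendix~\ref{app:signed}.

\subsection{Optimality of the Margins}\label{sec:lower}
A \emph{rule} sees the inputs $A_1,\dots,A_n,A'$ and the truncations $\Pi_NU_i$. It takes at most $m$ further real linear measurements of each $U_i$ and returns a threshold in $[0,\infty]$. It may use independent randomness, and all its choices are measurable. Each measurement must be defined at least on trigonometric polynomials. We distinguish three classes.
\begin{itemize}
\item A \emph{fixed} rule applies the same $m$ nonrandom linear functionals on $\mathcal H^s$ to every $U_i$.
\item A \emph{linear} rule chooses each functional, and the function to which it is applied, using its randomness and everything it has seen so far.
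\item A \emph{mode} rule is a linear rule that reads only coefficients $U_i[j]$.
\end{itemize}
For a constant $B>0$, let $\mathfrak P(B)$ be the set of laws with $\|U\|_s^2\le B$ almost surely. The \emph{minimax margin} $\mathfrak M$ of a class is the infimum of the numbers $\gamma$ with the following property: for every $\G$, some rule in the class satisfies
\[
\PP(S'\le\qh)\ge1-\alpha\quad\text{and}\quad
\PP\big(\qh\le Q_{1-\alpha+\delta}(S)+\gamma\big)\ge\tfrac45
\qquad\text{for all }\mathcal P\in\mathfrak P(B).
\]

\begin{theorem}\label{thm:minimax}
Fix $d\ge1$, $\tau>0$, $\alpha\in(0,1/3]$, $\delta\in(0,\alpha/4]$, and $C_0\ge3^{d+1}$. If $n\ge n_0$, $\log n\le N^d$, and $1\le m\le C_0N^d$, then
\[
\mathfrak M_{\mathrm{fixed}}\asymp BN^{-2\tau},\qquad
\mathfrak M_{\mathrm{linear}}\asymp\frac{BN^{-2\tau}}{\sqrt{(m+\log n)\log n}},\qquad
\mathfrak M_{\mathrm{mode}}\gtrsim\frac{BN^{-2\tau}}{\log n}.
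\]
The last bound is attained up to a constant when $m\ge3^{d+1}N^d$. The number $n_0$ and the implied constants depend only on $d,\tau,\alpha,\delta,C_0$.
\end{theorem}

The rate in \eqref{eq:pt} is therefore optimal for fixed measurements, and randomized measurements beat it. In terms of rates, a single Gaussian probe is worth as much as order $N^d$ adaptively chosen coefficients. The classes separate further when no bound $B$ is available.

\begin{theorem}\label{thm:free}
Let $\tau\ge0$, $N,m\ge1$, and $n\ge2$. Consider a rule that is valid for every law on $\mathcal A\times\mathcal H^s$.
\begin{enumerate}
\item[(a)] If it is a fixed rule or a mode rule, then $\PP(\qh=\infty)\ge1-\alpha$ under every law. This remains true for mode rules that read any almost surely finite number of coefficients.
\item[(b)] Suppose it is a linear rule, $\G\equiv0$, $\alpha\le1/3$, and $0<\delta\le\alpha/4$. Then there is a law with $Q_{1-\alpha+\delta}(S)>0$ under which, with probability at least $1/4$,
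\[
\qh\ge\Big(1+\frac{c}{\sqrt{(m+\log n)\log n}}\Big)Q_{1-\alpha+\delta}(S).
\]
Here $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

By (b), for fixed $\delta$ and $\beta<1/4$ and large $n$, the relative inflation in Theorem~\ref{thm:gauss} has the optimal order for every $m$. Both theorems are proved in Appendix~\ref{app:lower}.

\subsection{Calibration Across PDE Families}\label{sec:pde}
The elliptic and parabolic corollaries of \cite{pt} rest on estimates of the form $\|U\|_s^2\le C\|A\|_{s'}^2$. For example, $s'=s-2$ for a second-order elliptic equation with source $A$. Their prediction sets cannot be formed without a value for $C$. Whenever such an estimate holds, Theorem~\ref{thm:gauss} and \eqref{eq:tail} give, with probability at least $1-\beta$,
\[
\qh\le Q_{1-\alpha+\delta}\big(S+(e^\varepsilon-1)\,C\|A\|_{s'}^2N^{-2\tau}\big).
\]
This holds with the best constant $C$, although the rule uses neither $C$ nor the equation. If the estimate fails, coverage is unaffected.

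\subsection{Robust Functional Predict-then-Optimize}\label{sec:pto}
The argument of \cite{prt,pt} turns any valid threshold into a guarantee for decisions. Let $\mathcal C_q(a):=\{v\in\mathcal H^{s-\tau}:\|v-\G(a)\|^2\le q\}$, and let $\Phi_q(a):=\inf_w\sup_{v\in\mathcal C_q(a)}J[w,v]$ be the robust value.

\begin{assumption}[Lipschitz Objective]\label{ass:J}
Each $J[w,\cdot]$ is $L$-Lipschitz on $\mathcal H^{s-\tau}$, and $\inf_wJ[w,0]$ is finite.
\end{assumption}

\begin{corollary}\label{cor:pto}
Let Assumption~\ref{ass:J} hold. Let $\qh$ be the threshold of Theorem~\ref{thm:probe}, \ref{thm:gauss}, or \ref{thm:mode}, under that theorem's hypotheses, and use $\mathcal C_{\qh}$ in \eqref{eq:gap}. Then
\[
\PP\big(0\le\Delta(A',U')\le2L\sqrt{\qh}\big)\ge1-\alpha .
\]
Moreover, if $\qh\le q+\gamma$ with $q,\gamma\ge0$, then $\Phi_{\qh}(A')\le\Phi_q(A')+L(\sqrt{q+\gamma}-\sqrt q)$.
\end{corollary}

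Take $q=Q_{1-\alpha+\delta}(S)$ and constant $B$. The bound on the extra robust cost caused by truncation is $L\sqrt BN^{-\tau}$ for \eqref{eq:pt}. For Theorem~\ref{thm:gauss} with $m\asymp N^d$, it is $O(L\sqrt BN^{-\tau-d/4}(\log n)^{-1/4})$. The proof is in Appendix~\ref{app:pto}.

\section{Related Work}\label{sec:related}

\subsection{Conformal Prediction over Function Spaces}
The closest work is \cite{pt}, whose setting and head--tail decomposition we use. Prediction sets for finite-dimensional representations of functions appear in \cite{lrw,gray}. Millard, Lindemann, and Baheri \cite{millard} pass to the continuum by assuming that the discretization is bilipschitz. Ma, Azizzadenesheli, and Anandkumar \cite{ma} and Stent and Boull\'e \cite{stent} cover the solution on a prescribed fraction of the domain, which is a different goal from a norm bound. The latter also note that any computable score dominating the continuum score yields coverage, and Proposition~\ref{prop:fixed} is an argument of that kind. Residual-based methods \cite{gopakumar,le} use a known governing equation. We know of no earlier improvement of the rate in \eqref{eq:pt} and no earlier lower bound for it.

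\subsection{Randomized Error Estimation}
Gaussian probes are an established way to estimate the error of a PDE approximation \cite{szp}. Computing a dominant part exactly and probing the remainder is the idea behind Hutch++ \cite{hutch}. Randomized conformal scores are also standard \cite{rsc}. Theorem~\ref{thm:probe} combines these ideas with the observation that the probe noise of the test function can be simulated.

\subsection{Deconvolution and Population Recovery}
Conformal calibration with noisy labels is studied in \cite{einbinder,sesia}, and Cohen, Goldberger, and Tirer \cite{cohen} estimate the clean threshold by numerical deconvolution. Deconvolution kernels and their logarithmic rates are classical \cite{sc,fan,dm}. A rate of the form $(m\log n)^{-1/2}$ was found by Vinayak, Kong, Valiant, and Kakade \cite{vkvk} for learning the distribution of the biases of $n$ coins from $m$ tosses of each. The product in \eqref{eq:mumode} inverts erasures one coordinate at a time, as in lossy population recovery \cite{drwy,psw}.

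Our lower bounds use moment matching \cite{lns} and rotation-invariant priors against adaptive measurements \cite{heinrich}. What we add to these tools is finite-sample coverage of an infinite-dimensional output, together with matching bounds when the measurements themselves may be chosen.

\section{Discussion}\label{sec:discussion}
The margin $BN^{-2\tau}$ is the price of measuring every calibration function in the same way. Randomized measurements reduce it, and Theorem~\ref{thm:minimax} says by how much. The gains require control over how calibration data are measured. If the data have already been truncated, Proposition~\ref{prop:fixed} applies, but the rate cannot be improved.

Our results are theoretical, and they count exact measurements rather than solver time. We have not optimized the constants in Section~\ref{sec:signed}. As stated, those rules need far more calibration functions than are usual in practice, and their role is to identify the optimal rates. Theorem~\ref{thm:probe} has no such requirement. Natural next questions are the optimal dependence on $\delta$, the rate for mode rules with $m\ll N^d$, and the corresponding theory for point evaluations and noisy measurements.

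\appendix

\section{Functional Coverage Guarantees}\label{app:probe}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
By \eqref{eq:tail}, $S'\le R'+\lambda B(A')$. Validity follows from \eqref{eq:cp} applied to $R$. The comparison with \eqref{eq:pt} follows from $R_i\le H_i$ and $\lambda\le N^{-2\tau}$.

For the last claim, let $j_0:=(N+1,0,\dots,0)$ and replace $U$ by
\[
U^\sharp:=\Pi_NU+\sqrt{\lambda\big(B(A)-\|\Pi_NU\|_s^2\big)}\;e_{j_0}.
\]
Since $\|e_{j_0}\|_s^2=1/\lambda$, we have $\|U^\sharp\|_s^2=B(A)$. The truncation is unchanged, and the full score equals $R+\lambda B(A)$. The coverage event is then exactly $\{R'\le R_{(k)}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
By \eqref{eq:pivot}, the variables $H_i+W_iT_i$ and $H'+W'T'$ are i.i.d. Hence $H'+W'T'\le\widetilde q$ with probability at least $1-\alpha$. On this event $T'\le\widetilde q/W'$, and $T'\le B(A')N^{-2\tau}$ by \eqref{eq:tail}. Therefore
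\[
S'=(H'+W'T')+(1-W')T'\le\qh .
\]

For $m\ge1$, the variable $W'$ has mean $1$ and variance $2/m$. Thus $\EE(1-W')_+=\frac12\EE|1-W'|\le(2m)^{-1/2}$.

The chi-square bounds of \cite[Lemma 1]{lm} state that each of the events $\{W\ge1+2\sqrt{x/m}+2x/m\}$ and $\{W\le1-2\sqrt{x/m}\}$ has probability at most $e^{-x}$. So with probability at least $1-\beta$, all $W_i\le1+\eta$ and $W'\ge1-\eta$. In that case $H_i+Y_i\le S_i+\eta T_i$ for every $i$, and $(1-W')_+\le\eta$. The first bound on $\qh$ now follows from \eqref{eq:tail}. The second follows from $\widetilde q\le(1+\eta)S_{(k)}$ and $\qh\le\widetilde q/\min\{1,W'\}$.
\end{proof}

\section{Signed Calibration Proofs}\label{app:signed}

\subsection{A General Calibration Lemma}
Write $|\mu|$ for the variation measure of $\mu$, and $\|\mu\|_{\mathrm{var}}:=|\mu|(\RR)$.

\begin{lemma}\label{lem:signed}
Let $\vartheta\in(0,1/2]$ and $\rho:=1/(1-\vartheta)$. Let $\mu_1,\dots,\mu_n$ be i.i.d.\ copies of a random finite signed measure $\mu$, independent of $S'$. Let $S^+\ge S$ be a finite random variable. Suppose that
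\begin{enumerate}
\item[(i)] $(\EE\|\mu\|_{\mathrm{var}}^\rho)^{1/\rho}\le re^{\Lambda_\vartheta}$;
\item[(ii)] $\EE\mu$ is the law of a variable $\widetilde S$ with $\PP(S\le\widetilde S\le S^+)\ge1-\delta/4$.
\end{enumerate}
Then \eqref{eq:signed} is valid, and $Q_{1-\alpha}(S)\le\qh\le Q_{1-\alpha+\delta}(S^+)$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Put $F_n(q):=n^{-1}\sum_i\mu_i((q,\infty))$, $F(q):=\PP(\widetilde S>q)$, and $\mathcal E:=\sup_q|F_n(q)-F(q)|$. Both functions are right-continuous, so $\mathcal E$ is measurable. With independent random signs $\epsilon_i$, symmetrization gives
\[
\EE\mathcal E\le\frac2n\,\EE\sup_q\Big|\sum_i\epsilon_i\mu_i((q,\infty))\Big|.
\]
Given the measures, draw $X_i$ independently from $|\mu_i|/\|\mu_i\|_{\mathrm{var}}$. Set $v_i:=\|\mu_i\|_{\mathrm{var}}\frac{d\mu_i}{d|\mu_i|}(X_i)$, with $v_i=X_i=0$ if $\mu_i=0$. Then $\mu_i((q,\infty))$ is the conditional mean of $v_i\mathbf 1\{X_i>q\}$. By Jensen's inequality, substituting the latter can only increase the right side.

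Once the $X_i$ are sorted, each sum $\sum_i\epsilon_iv_i\mathbf 1\{X_i>q\}$ is a partial sum of independent centered terms. By Doob's $L^2$ inequality, the expectation of the supremum over the signs is at most $2(\sum_iv_i^2)^{1/2}$. Since $1<\rho\le2$,
\[
\EE\mathcal E\le\frac4n\,\EE\Big(\sum_i\|\mu_i\|_{\mathrm{var}}^\rho\Big)^{1/\rho}
\le4n^{-\vartheta}re^{\Lambda_\vartheta}=\frac{\beta\delta}4 .
\]

The function $F_n$ tends to $0$ at infinity and is right-continuous. So $\qh$ is finite and $F_n(\qh)\le\alpha-\delta/2$. By (ii),
\begin{equation}\label{eq:cond}
\PP(S'>\qh\mid\mu_1,\dots,\mu_n)\le F(\qh)+\delta/4\le\alpha-\delta/4+\mathcal E .
\end{equation}
Taking expectations proves validity.

By Markov's inequality, $\mathcal E\le\delta/4$ with probability at least $1-\beta$. On this event, \eqref{eq:cond} gives $\qh\ge Q_{1-\alpha}(S)$. For $q^+:=Q_{1-\alpha+\delta}(S^+)$, condition (ii) gives
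\[
F_n(q^+)\le\PP(S^+>q^+)+\delta/4+\mathcal E\le\alpha-\delta/2 .
\]
Hence $\qh\le q^+$.
\end{proof}

\subsection{Kernel Estimates}
Note that $\ell\ge3$ and $r\ge18$. In the rest of this appendix, $X$ has density $K$ and is independent of $(A,U)$.

\begin{lemma}\label{lem:kernel}
The function $\widehat K$ is $C^1$, vanishes outside $[-1,1]$, and satisfies $|\widehat K|\le1$ and $|\widehat K'|\le2r/3$. Also $\PP(|X|>r)\le\delta/4$. Finally, if $\widehat f$ is any $C^1$ function on $\RR$ vanishing outside $[-1,1]$, its inverse transform satisfies
\begin{equation}\label{eq:carlson}
\|f\|_{L^1}\le\sup_v\big(|\widehat f(v)|+|\widehat f'(v)|\big).
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, $\widehat K$ is the $2\ell$-fold convolution of the indicator of $[-1/(2\ell),1/(2\ell)]$. This gives its support.

For $|y|\le\ell^{-1/2}$, we have $(\sin y/y)^{2\ell}\ge(1-y^2/6)^{2\ell}\ge2/3$. Thus $\int(\sin y/y)^{2\ell}dy\ge\ell^{-1/2}$, and the density of $X/(2\ell)$ is at most $\sqrt\ell\,|y|^{-2\ell}$. Consequently
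\[
\PP(|X|>r)\le\frac{2\sqrt\ell}{2\ell-1}3^{1-2\ell}\le e^{-\ell}\le\frac\delta4,
\qquad
\EE|X|\le2\ell\Big(1+\frac{\sqrt\ell}{\ell-1}\Big)\le\frac{2r}3 .
\]
The second estimate gives the differentiability of $\widehat K$ and the bound on $\widehat K'$.

Inequality \eqref{eq:carlson} is a form of the Carlson--Beurling inequality. By Cauchy--Schwarz and Plancherel,
\[
\|f\|_{L^1}^2\le\pi\int(1+x^2)|f(x)|^2dx=\frac12\int_{-1}^1\big(|\widehat f|^2+|\widehat f'|^2\big)\,dv. \qedhere
\]
\end{proof}

The transforms in \eqref{eq:mugauss} and \eqref{eq:mumode} are conjugate symmetric, so the measures $\mu_i$ are real.

\subsection{Gaussian Probes}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We check the two conditions of Lemma~\ref{lem:signed} with $\vartheta=1/2$.

\emph{Condition (i).} With $a:=m/2$, we have $\chi(\omega)=a^{-\ii\omega}\Gamma(a+\ii\omega)/\Gamma(a)$. We use the following standard facts \cite{dlmf}, where $\psi=\Gamma'/\Gamma$:
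\[
\Big|\frac{\Gamma(a)}{\Gamma(a+\ii\omega)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{\omega^2}{(a+l)^2}\Big),\qquad
\psi'(z)=\sum_{l\ge0}\frac1{(z+l)^2},\qquad
|\psi(a)-\log a|\le\frac1a .
\]
Since $a\ge1/2$, we have $\sum_l(a+l)^{-2}\le a^{-2}+a^{-1}\le6/m$. The product is also at most its value at $a=1/2$, which is $\cosh(\pi\omega)$. Hence
\[
|\chi(\omega)|^{-2}\le\exp\big(\min\{6\omega^2/m,\ \pi|\omega|\}\big),\qquad
\Big|\frac{\chi'(\omega)}{\chi(\omega)}\Big|=|\psi(a+\ii\omega)-\log a|\le\frac{2+6|\omega|}m .
\]
Because $6+\pi^2<16$, we have $\Omega^2\le\max\{\Lambda m/6,\Lambda^2/\pi^2\}$. Thus $|\chi(\omega)|^{-1}\le e^{\Lambda/2}$ for $|\omega|\le\Omega$. Because $m,\Lambda\ge1$, we also have $\Omega^2/m\le\Lambda^2/8$. On the same range, this gives
\[
\Omega\,|\chi'/\chi|\le\frac{\Lambda}{\sqrt2}+\frac34\Lambda^2\le\frac32\Lambda^2\le4e^{\Lambda/2}.
\]
Lemma~\ref{lem:kernel} and $r\ge18$ now yield
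\[
\|\mu\|_{\mathrm{var}}\le\|f\|_{L^1}\le e^{\Lambda/2}\big(1+2r/3+4e^{\Lambda/2}\big)\le re^\Lambda .
\]

\emph{Condition (ii).} By \eqref{eq:pivot}, the map in \eqref{eq:mugauss} is $x\mapsto H+Te^{(x+\Omega\log W+r)/\Omega}$. The convolution of $f$ with the law of $\Omega\log W$ has transform $\widehat f(v)\chi(\Omega v)=\widehat K(v)$. So $\EE\mu$ is the law of
\[
\widetilde S:=H+Te^{(X+r)/\Omega}.
\]
When $|X|\le r$, this lies between $S$ and $S^+:=H+e^{2r/\Omega}T=H+e^\varepsilon T$.

Lemma~\ref{lem:signed} gives validity and the two-sided bound. The remaining claims follow from $S^+\le e^\varepsilon S$ and from $S^+=S+(e^\varepsilon-1)T$ together with \eqref{eq:tail}.
\end{proof}

\subsection{Random Fourier Modes}
\begin{proof}[Proof of Theorem~\ref{thm:mode}]
At most $2d(3l)^{d-1}$ frequencies have $|j|_\infty=l$. Therefore
\[
\sum_{|j|_\infty>N}p_j\le2d\,3^{d-1}N^{2d}\sum_{l>N}l^{-d-1}\le(3N)^d .
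\]
In particular, only finitely many coefficients are read, almost surely.

To apply Lemma~\ref{lem:signed}, condition on $(A,U)$. If $B(A)=0$, then $\mu$ is the unit mass at $S$ and both conditions are immediate. Otherwise let $h:=2B(A)N^{-2\tau}/\Lambda$. Let $\xi_j$ indicate that the tail mode $j$ is read, and put $x_j:=U[j]^2/h$ and $y_j:=\xi_jx_j/p_j$. Define
\[
Z(v):=\prod_j\Big(1+\frac{\xi_j}{p_j}(e^{\ii vx_j}-1)\Big),\qquad \Xi:=\prod_j(1+2y_j),
\]
so that $\widehat f=\widehat KZ$.

\emph{Condition (i).} For $|v|\le1$, the $j$-th factor of $Z$ has modulus at most $1+y_j$, and its derivative has modulus $y_j$. The polynomial $P(t):=\prod_j(1+ty_j)$ has nonnegative coefficients, so
\[
|Z(v)|+|Z'(v)|\le P(1)+P'(1)\le P(2)=\Xi .
\]
By Lemma~\ref{lem:kernel}, $\|\mu\|_{\mathrm{var}}\le(1+2r/3)\,\Xi\le r\,\Xi$.

We have $(\EE y_j^\rho)^{1/\rho}=x_jp_j^{-\vartheta}$. Also $p_j^{-\vartheta}\le(|j|_\infty/N)^{2\tau}$, because $d\vartheta\le\tau$. Independence and Minkowski's inequality give
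\[
(\EE\,\Xi^\rho)^{1/\rho}\le\prod_j(1+2x_jp_j^{-\vartheta})
\le\exp\Big(\frac{2N^{-2\tau}}h\sum_j|j|_\infty^{2\tau}U[j]^2\Big)\le e^\Lambda .
\]

\emph{Condition (ii).} The factors of $Z(v)$ are independent, with means $e^{\ii vx_j}$. For $|v|\le1$, their partial products are dominated by $\Xi$. Hence $\EE Z(v)=e^{\ii vT/h}$, and Fourier inversion gives $\EE f(x)=K(x-T/h)$. By (i), Fubini's theorem applies. After removing the conditioning, $\EE\mu$ is therefore the law of
\[
\widetilde S:=S+h(X+r).
\]
When $|X|\le r$, this lies between $S$ and $S^+:=S+2rh$. Lemma~\ref{lem:signed} completes the proof.
\end{proof}

\section{Optimality Proofs}\label{app:lower}
We construct two laws for the tail energy whose quantiles differ. We then show that, when the tail points in a random direction, the measurements cannot tell the laws apart. Write $\mathrm{TV}$ for total variation distance, normalized to lie in $[0,1]$.

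\subsection{Two Laws with Matching Moments}
\begin{lemma}\label{lem:moments}
For every integer $M\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $M$ such that
\[
\nu_0(\{0\})\ge\tfrac12,\qquad \nu_0((0,1])\le\tfrac14,\qquad \nu_1([1/M,1])=\tfrac12 .
\]
\end{lemma}

\begin{proof}
The Fej\'er kernel $F(\theta):=\sin^2(M\theta/2)/(M\sin^2(\theta/2))$ is an even, nonnegative trigonometric polynomial of degree $M-1$. It has mean $1$, and $F(0)=M$. For $\iota\in\{0,1\}$, let $\theta_l:=\pi(l+\iota/2)/M$ for $0\le l<2M$. Let $\nu_\iota$ place mass $F(\theta_l)/(2M)$ at $\sin\theta_l$.

The average over either grid equals the mean for every trigonometric polynomial of degree less than $2M$. Applying this to $F(\theta)\sin^p\theta$ for $0\le p\le M$ shows that $\nu_0$ and $\nu_1$ are probability measures with matching moments.

Both grids are invariant under $\theta\mapsto-\theta$ modulo $2\pi$, so both measures are symmetric. For $\iota=0$, the node $\theta_0=0$ has mass $1/2$. For $\iota=1$, every node has $|\sin\theta_l|\ge\sin(\pi/(2M))\ge1/M$. The three claims follow.
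\end{proof}

\subsection{Hiding the Norm in a Random Direction}
We use Jackson's theorem in the following form \cite[Chapter 4]{cheney}. If $g\in C^\kappa[-1,1]$ and $M\ge\kappa$, then some polynomial of degree at most $M$ approximates $g$ uniformly on $[-1,1]$ with error at most
\begin{equation}\label{eq:jackson}
\frac{(\pi/2)^\kappa\,\|g^{(\kappa)}\|_\infty}{(M+1)M\cdots(M-\kappa+2)} .
\end{equation}

\begin{lemma}\label{lem:sphere}
For integers $m,\kappa\ge1$, put
\[
b:=\lceil m/\kappa\rceil+2,\qquad D:=m+2\kappa b,\qquad
\sigma:=\sqrt{\kappa(m+\kappa)},\qquad M:=\lceil40\sigma\rceil .
\]
Let $X_\iota\sim\nu_\iota$ be as in Lemma~\ref{lem:moments}, and let $\Theta$ be independent and uniform on the unit sphere of $\RR^D$. Set $V_\iota:=e^{(X_\iota-1)/2}\Theta$. Then $D\le6(m+\kappa)$, and the laws of the first $m$ coordinates of $V_0$ and $V_1$ are at $\mathrm{TV}$ distance at most $e^{-\kappa}$.
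\end{lemma}

\begin{proof}
The bound on $D$ follows from $\kappa b\le m+3\kappa$. The first $m$ coordinates of $\Theta$ have squared length $\zeta\sim\mathrm{Beta}(m/2,\kappa b)$ and an independent uniform direction. It therefore suffices to compare the laws of $X_0+\log\zeta$ and $X_1+\log\zeta$.

The product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a+b,b')$ variables is $\mathrm{Beta}(a,b+b')$. So $\zeta$ has the law of $\prod_{l=0}^{\kappa-1}\zeta_l$, where the $\zeta_l\sim\mathrm{Beta}(a_l,b)$ are independent and $a_l:=m/2+lb$.

The density $g_l$ of $\log\zeta_l$ is proportional to $e^{a_lz}(1-e^z)^{b-1}\mathbf 1\{z<0\}$. It is $C^1$ on $\RR$ because $b\ge3$. The ratio $\zeta_l/(1-\zeta_l)$ has mean $a_l/(b-1)$ and variance $a_l(a_l+b-1)/((b-2)(b-1)^2)$. Hence
\[
\|g_l'\|_{L^1}^2=\Big(\EE\Big|a_l-\frac{(b-1)\zeta_l}{1-\zeta_l}\Big|\Big)^2
\le\frac{a_l(a_l+b-1)}{b-2}\le\frac{(D/2)^2}{\lceil m/\kappa\rceil}\le18\sigma^2 .
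\]
The last step uses $\lceil m/\kappa\rceil\ge(m+\kappa)/(2\kappa)$.

The $\kappa$-th derivative of the density of $\log\zeta$ is $g_0'*\dots*g_{\kappa-1}'$, whose $L^1$ norm is at most $(\sqrt{18}\,\sigma)^\kappa$. For any Borel set $E$, the function $g(x):=\PP(x+\log\zeta\in E)$ is thus $C^\kappa$, with $\|g^{(\kappa)}\|_\infty\le(\sqrt{18}\,\sigma)^\kappa$.

Since $\kappa\le\sigma$, each of the $\kappa$ factors in the denominator of \eqref{eq:jackson} is at least $39\sigma$. So $g$ is within $(\pi\sqrt{18}/78)^\kappa\le(2e)^{-\kappa}$ of a polynomial of degree at most $M$ on $[-1,1]$. The moments match, and therefore $|\EE g(X_0)-\EE g(X_1)|\le2(2e)^{-\kappa}\le e^{-\kappa}$.
\end{proof}

\subsection{Removing Adaptivity}
\begin{lemma}\label{lem:adapt}
Let $u_1,\dots,u_n$ be i.i.d.\ vectors in a Euclidean space of dimension greater than $m$. Suppose that either their law is orthogonally invariant and a rule takes at most $m$ adaptive linear measurements of each, or their law is permutation invariant and the rule adaptively reads at most $m$ coordinates of each. Then the output of the rule has the law of a randomized function of the first $m$ coordinates of $u_1,\dots,u_n$. This function does not depend on the invariant law.
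\end{lemma}

\begin{proof}
Condition on the randomness of the rule, and let $\mathcal O$ be the relevant group. We may assume that the directions measured on each $u_i$ are orthonormal. Indeed, the component along earlier directions is already known, and a redundant measurement can be replaced by a new one whose answer is ignored.

We claim that, given the answers so far, the $u_i$ are independent with the following laws. Suppose $u_i$ has given answers $y_1,\dots,y_l$, and $O\in\mathcal O$ sends the measured directions to the first $l$ coordinate vectors. Then $Ou_i$ has the original law conditioned on its first $l$ coordinates being $y_1,\dots,y_l$.

Initially the claim is the invariance assumption. Suppose it holds at some step. The next index $i$ and the next direction are determined by the past. The conditional law just described is invariant under the elements of $\mathcal O$ that fix the first $l$ coordinate vectors. We may therefore choose $O$ to send the new direction to coordinate vector $l+1$ as well. The new answer is then coordinate $l+1$ of $Ou_i$, and conditioning on it preserves the claim.

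Consequently, the answers have the same joint law as if the $l$-th measurement of $u_i$ were always answered by its $l$-th coordinate. Running the rule on those answers gives the required function.
\end{proof}

\subsection{Proofs of the Optimality Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} For fixed rules, use $H_{(k)}+BN^{-2\tau}$, which is valid by Proposition~\ref{prop:fixed}. For large $n$, Hoeffding's inequality gives $H_{(k)}\le S_{(k)}\le Q_{1-\alpha+\delta}(S)$ with probability at least $4/5$.

For linear rules, use Theorem~\ref{thm:gauss} with $\beta=1/10$. For large $n$, we have $\Lambda\asymp\log n$. Since $\varepsilon\le8r$, we also have $e^\varepsilon-1\lesssim\varepsilon$.

For mode rules with $m\ge3(3N)^d$, use Theorem~\ref{thm:mode} with $\beta=1/10$. Draw the modes in advance, and return $\infty$ if more than $m$ are selected for some function. This change preserves validity. By the exponential Markov inequality and $\log n\le N^d$, it takes effect with probability at most $n\exp((e-1)(3N)^d-m)\le n^{-2}$.

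\emph{Setup for the lower bounds.} Take $\G\equiv0$, a constant input, and $\kappa:=\lceil\log(24n)\rceil$. The outputs will lie in the span of $\{e_j:j\in\mathcal J\}$, which we identify with $\RR^{\mathcal J}$. In each case below,
\[
|\mathcal J|\le52m+7\kappa\le(52C_0+42)N^d .
\]
We can therefore choose $\mathcal J$ inside $\{j:N<|j|_\infty\le C_1N\}$, where $C_1$ depends only on $C_0$. Put
\[
t:=B(1+dC_1^2N^2)^{-\tau}\asymp BN^{-2\tau}.
\]
Every $u\in\RR^{\mathcal J}$ with $\|u\|^2\le t$ satisfies $\|u\|_s^2\le B$ and $\Pi_Nu=0$. Consider any rule that is valid on $\mathfrak P(B)$.

\emph{Fixed rules.} Take $|\mathcal J|=m+1$. Some $u\in\RR^{\mathcal J}$ with $\|u\|^2=t$ is annihilated by all $m$ functionals. The laws $U\equiv0$ and $U\equiv u$ produce the same data. Validity under the second forces $\PP(\qh\ge t)\ge1-\alpha>1/5$ under the first, where $S=0$. Hence $\mathfrak M_{\mathrm{fixed}}\ge t$.

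\emph{Linear rules.} Take $D$, $M$, and $V_\iota$ from Lemma~\ref{lem:sphere}, and let $|\mathcal J|=D$. Under $\mathcal P_\iota$, let $U=\sqrt t\,V_\iota$ with probability $3\alpha$, and $U=0$ otherwise. Both laws lie in $\mathfrak P(B)$. Put $t_0:=t/e$ and $t_1:=(1+1/M)t_0$. Lemma~\ref{lem:moments} gives
\[
\mathcal P_0(S>t_0)\le\tfrac34\alpha\le\alpha-\delta,\qquad
\mathcal P_0(S=t_0)\ge\tfrac32\alpha,\qquad
\mathcal P_1(S\ge t_1)\ge\tfrac32\alpha .
\]
Thus $Q_{1-\alpha+\delta}(S)=t_0$ under $\mathcal P_0$.

The input is constant, so $\qh$ is independent of $S'$. Validity under $\mathcal P_1$ requires $\frac32\alpha\,\PP_1(\qh<t_1)\le\alpha$, that is, $\PP_1(\qh\ge t_1)\ge1/3$. By Lemmas~\ref{lem:sphere} and~\ref{lem:adapt}, the two laws of $\qh$ are at $\mathrm{TV}$ distance at most $ne^{-\kappa}\le1/12$. Therefore
\begin{equation}\label{eq:twopoint}
\PP_0\big(\qh\ge(1+1/M)\,Q_{1-\alpha+\delta}(S)\big)\ge\tfrac14 .
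\end{equation}
Since $1/4>1/5$, we obtain $\mathfrak M_{\mathrm{linear}}\ge t/(eM)$. Finally, $M\le41\sqrt{\kappa(m+\kappa)}$ and $\kappa\asymp\log n$.

\emph{Mode rules.} Apply Lemma~\ref{lem:sphere} with $\kappa$ in place of $m$. This gives $D=7\kappa$ and $M\le58\kappa$. Take $|\mathcal J|=52m+7\kappa$, and fix an ordering of $\mathcal J$. Define $\mathcal P_\iota$ as before, except that the coordinates of $\sqrt t\,V_\iota$ are now placed, in order, on an independent uniformly random $D$-subset of $\mathcal J$. The other coordinates are zero. These laws are permutation invariant, and the three estimates for $S$ above still hold.

The probability that the subset contains at least $\kappa$ of the first $m$ positions is at most
\[
\binom m\kappa\Big(\frac D{|\mathcal J|}\Big)^\kappa\le\Big(\frac{7e}{52}\Big)^\kappa\le e^{-\kappa}.
\]
Outside this event, the first $m$ coordinates of $U$ involve only the first $\kappa$ coordinates of $V_\iota$. Their laws under $\mathcal P_0$ and $\mathcal P_1$ are thus at $\mathrm{TV}$ distance at most $2e^{-\kappa}$. By Lemma~\ref{lem:adapt}, the two laws of $\qh$ are at distance at most $2ne^{-\kappa}\le1/12$. So \eqref{eq:twopoint} holds again, and $\mathfrak M_{\mathrm{mode}}\ge t/(58e\kappa)$.
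\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For (b), repeat the argument for linear rules with $t=1$ and any set $\mathcal J$ of $D$ tail modes. No relation between $m$, $n$, and $N$ is needed, and \eqref{eq:twopoint} gives the claim.

For (a), fix a law $\mathcal P$ and $z>0$. Consider first a mode rule. For $|j|_\infty>N$, replace every output $U$ by $U+ze_j$, and run the rule with the same randomness. The two runs agree unless the original run reads mode $j$ of some calibration function. That run reads finitely many modes almost surely, so the probability of this event tends to $0$ as $|j|_\infty\to\infty$.

The new test score is $S'+2zU'[j]+z^2$, which tends almost surely to $S'+z^2$. Validity under the perturbed laws therefore implies $\PP(\qh\ge z^2/2)\ge1-\alpha$ under $\mathcal P$. Now let $z\to\infty$.

For a fixed rule, add $zu$ instead, where $u\ne0$ is a trigonometric polynomial annihilated by $\Pi_N$ and by all $m$ functionals. The data do not change, while the test score tends to infinity with $z$. The same conclusion follows.
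\end{proof}

\section{Suboptimality Gap Proof}\label{app:pto}
\begin{proof}[Proof of Corollary~\ref{cor:pto}]
With probability at least $1-\alpha$, the output $U'$ lies in $\mathcal C_{\qh}(A')$, a set of diameter $2\sqrt{\qh}$. On this event, for every $w$,
\[
J[w,U']\le\sup_{v\in\mathcal C_{\qh}(A')}J[w,v]\le J[w,U']+2L\sqrt{\qh}.
\]
Taking infima over $w$ proves the first claim. If $\qh\le q+\gamma$, radial projection moves each point of $\mathcal C_{\qh}(A')$ into $\mathcal C_q(A')$ by a distance of at most $\sqrt{q+\gamma}-\sqrt q$. The Lipschitz property then gives the second claim.
\end{proof}

\end{document}
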